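# Multiinformation and the problem of approximation of convex set functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiinformation, regarded as a set function, is convex (supermodular) and vanishes on singletons. The converse is known to be false. We show that the converse holds up to a multiplicative factor exponential in the number of variables, and that an exponential factor is unavoidable. Every finite-valued function with these two properties is matched by a discrete measure within the factor $\rho_r=\binom{r+1}{\lfloor (r+1)/2\rfloor}/(r+1)$ on all $r$-element sets. This factor is optimal for $r\le4$, and for every $r$ if only linear measures are allowed. All unconditional mutual informations involving $r$ variables can be matched within $2^r$. Here a factor $3^t$ is needed for $r=3t+1$, even for functions satisfying all information inequalities in any fixed number of variables. The exact exponential rate for arbitrary measures remains open.

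## Introduction

The multiinformation of a probability measure is its relative entropy with respect to the product of its one-dimensional marginals. Studený [14] evaluated it on all marginals and proved that the resulting set function is convex. He used this fact to derive a new axiom of conditional independence, and asked in his Problem 1 whether every convex function vanishing on sets with at most one element arises in this way.

The answer is negative from four variables on, even for limits of such functions, by the inequality of Zhang and Yeung [16]. Matúš [12] proved that no finite list of linear inequalities describes these limits for four variables. Exact questions about representability, including the implication problem for conditional independence, are undecidable [8, 9, 15].

These results do not say how wrong the converse is. For entropies the error is moderate: every polymatroid $h$ on $n$ elements is within a factor $n$ of the entropy function $A\mapsto\max_{i\in A}h(i)$. But multiinformation is a difference of entropies, and this estimate says nothing about it. We therefore ask for a measure whose multiinformation function $I$ satisfies $m\le I\le\lambda m$, where $m$ is a given convex function. Such a measure has exactly the prescribed independent sets, and every dependence has the prescribed strength up to the factor $\lambda$. We show that the least factor sufficient for $n$ variables is $2^{\Theta(n)}$, and that no system of inequalities in a bounded number of variables makes it subexponential. We know of no earlier determination of its order of growth.

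The first section contains definitions and elementary constructions. The second proves two approximate converses, one for multiinformation and one for mutual information. The third derives two inequalities by means of the conditional product of measures. In the fourth section a product operation yields exponential lower bounds, and the optimal factor for linear measures is found. The last section applies these tools to the problem of characterization of multiinformation functions.

## 1. Basic definitions and auxiliary results

Let $N$ be a finite set and $P$ a probability measure on a product of arbitrary measurable spaces indexed by $N$. We write $I_P[A]$ for the multiinformation of the marginal of $P$ on $A\subset N$, with $I_P[\emptyset]=0$. Logarithms are to base 2. Only measures with $I_P[N]<\infty$ are considered, since the approximations defined below force this.

Unions are often written by juxtaposition. For a set function $m$ and disjoint $A,B,C$ put
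$$m[A;B|C]=m[ABC]+m[C]-m[AC]-m[BC],\qquad m[A;B]=m[A;B|\emptyset].$$
We call $m:\exp N\to[0,\infty)$ *convex* if it vanishes on sets with at most one element and all the numbers $m[A;B|C]$ are nonnegative. It suffices to check this for singletons $A,B$. A convex function is nondecreasing, and $m[A;B]$ is nondecreasing in $A$ and in $B$. By [14, Proposition 4], $I_P[A;B|C]$ is the conditional mutual information, so $I_P$ is convex.

**Definition 1.** Let $\lambda:\{2,3,\dots\}\to[1,\infty)$; constant functions are allowed. A measure $P$ *$\lambda$-approximates* $m$ if
$$m[A]\le I_P[A]\le\lambda(|A|)\,m[A]\qquad\text{whenever }|A|\ge2 .$$
It *strongly $\lambda$-approximates* $m$ if
$$m[A;B]\le I_P[A;B]\le\lambda(|AB|)\,m[A;B]\qquad\text{for all nonempty disjoint }A,B .$$

Summation along a chain of sets shows that for nondecreasing $\lambda$ the second property implies the first.

**Lemma 1.** *A linear inequality that holds for the multiinformation functions of all measures on finite spaces holds for every $I_P$.*

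*Proof.* If an algebra generates the $\sigma$-algebra, relative entropy is the supremum of the relative entropies of the restrictions to finite partitions from that algebra (Dobrushin's theorem; see [13, Chapter 2]). Apply this to the algebra generated by rectangles. Each of its finite partitions is refined by a product of finite partitions of the factors. Hence $I_P$ is the limit of the multiinformation functions of the finite quantizations of $P$. ∎

A measure is *linear* if its spaces $X_i$ are finite-dimensional vector spaces over one finite field $\mathbb F$, and it is uniform on a subspace of $\bigoplus X_i$ that projects onto each $X_i$. Let $W$ be the annihilator of this subspace, and let $W_A$ consist of the vectors of $W$ whose components outside $A$ vanish. Then
$$I_P[A]=\dim W_A\cdot\log|\mathbb F| . \tag{1}$$
Every subspace $W$ with $W_{\{i\}}=0$ for all $i$ arises in this way. Functions of the form (1) with $|\mathbb F|=2$ will be called *binary*.

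For $|S|\ge2$ let $u_S[A]=1$ if $S\subset A$, and $u_S[A]=0$ otherwise. For functions $m_1,m_2$ on disjoint sets $N_1,N_2$ put
$$(m_1\otimes m_2)[A]=m_1[A\cap N_1]\cdot m_2[A\cap N_2].$$

**Lemma 2.** *a) The functions $u_S$ and $A\mapsto(|A\cap S|-1)^+$ are binary, and sums of binary functions are binary.*

*b) Every nonnegative combination of the $u_S$ is the multiinformation function of a strictly positive measure on finite spaces.*

*c) If $m_1,m_2$ are both convex, or both binary, then so is $m_1\otimes m_2$.*

*Proof.* a) Take bits indexed by $S$ that are uniform subject to having even sum, or that are all equal to one uniform bit. Multiinformation functions add when independent systems are joined coordinatewise.

b) The density $1+\theta\prod_{i\in S}x_i$ with respect to the uniform measure on $\{-1,1\}^N$, where $0\le\theta<1$, gives the function $c\,u_S$. Here $c$ runs through $[0,1)$. Join finitely many such systems.

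c) The number $(m_1\otimes m_2)[i;j|C]$ is a second difference of one factor times a value of the other, or a product of two first differences. So it is nonnegative.

Now let $W,W'$ be the spaces of two binary functions, with coordinate maps $\pi_i,\pi'_j$. On $W\otimes W'$ use the coordinate maps $\pi_i\otimes\mathrm{id}$ and $\mathrm{id}\otimes\pi'_j$. For $A\subset N_1$ and $A'\subset N_2$, the vectors whose components outside $AA'$ vanish form the space
$$(W_A\otimes W')\cap(W\otimes W'_{A'})=W_A\otimes W'_{A'} .$$
Its dimension is the required product. ∎

The next lemma allows us to define a function on a hereditary system of sets and make it large elsewhere. The use of a rapidly growing function to absorb unwanted terms is familiar from secret sharing [2, 11].

**Lemma 3.** *Let $\mathcal D\subset\exp N$ be closed under subsets and contain all singletons. Let $b\ge0$ be an integer and $G=2^{|N|}+b$.*

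*a) Suppose $m:\mathcal D\to[0,b]$ vanishes on sets with at most one element, and $m[i;j|C]\ge0$ whenever $ijC\in\mathcal D$. Then the extension of $m$ by $m[A]=G^{|A|}$ for $A\notin\mathcal D$ is convex.*

*b) Suppose $\psi$ has values in $\{0,\dots,b\}$. Then the function $\varphi$ equal to $0$ on $\mathcal D$ and to $G^{|A|}-\psi[A]$ for $A\notin\mathcal D$ is binary.*

*Proof.* a) If $A=ijC\notin\mathcal D$, then $m[iC]$ and $m[jC]$ are at most $G^{|A|-1}\le m[A]/2$.

b) By Möbius inversion, $\varphi=\sum_{S\notin\mathcal D}c_Su_S$ with integers
$$c_S=\sum_{B\subset S}(-1)^{|S\setminus B|}\varphi[B]\ \ge\ G^{|S|}-b-2^{|N|}G^{|S|-1}\ \ge\ 0 .$$
Apply Lemma 2a. ∎

## 2. Approximate converse

Put
$$\rho_r=\frac1{r+1}\binom{r+1}{\lfloor (r+1)/2\rfloor}=\max_{2\le j\le r}\frac{\binom rj}{r-j+1}\qquad(r\ge2).$$
The sequence begins $1,\ 3/2,\ 2,\ 10/3,\ 5$. It is nondecreasing and of order $2^rr^{-3/2}$.

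**Proposition 1.** *For every convex $m$ there is a strictly positive measure $P$ on finite spaces such that*
$$m[A]\le I_P[A]\le\rho_{|A|}\,m[A]\qquad(|A|\ge2).$$
*If $m$ is rational-valued, some positive multiple of $m$ is approximated with the same factors by a linear measure.*

*Proof.* For $|S|\ge2$ let $w_S\ge0$ be the mean of $m[i;j\,|\,S\setminus ij]$ over all pairs $\{i,j\}\subset S$. By Lemma 2b, $I=\sum_Sw_Su_S$ is the multiinformation function of a strictly positive measure.

Fix $A$ with $|A|=r$. Following Han [5], let $\bar m_j$ be the mean of $m$ over the $j$-element subsets of $A$. The mean of $w_S$ over these subsets is
$$\sigma_j=\bar m_j-2\bar m_{j-1}+\bar m_{j-2}\ge0 .$$
Since $\bar m_0=\bar m_1=0$, we have
$$m[A]=\sum_{j=2}^r(r-j+1)\,\sigma_j,\qquad I[A]=\sum_{j=2}^r\binom rj\sigma_j .$$
The ratio of corresponding coefficients lies between $1$ and $\rho_r$. In the rational case, clear the denominators of the $w_S$ and use Lemma 2a. ∎

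**Proposition 2.** *For every convex $m$ there is a strictly positive measure $P$ on finite spaces such that, for all disjoint $A,B$,*
$$m[A;B]\le I_P[A;B]\le(2^{|A|}-1)(2^{|B|}-1)\,m[A;B].$$
*In particular, $P$ strongly approximates $m$ with $\lambda(r)=2^r$.*

*Proof.* For $|S|\ge2$ let $c_S$ be the minimum of $m[S';S'']$ over all partitions of $S$ into two nonempty sets. Take $P$ with $I_P=\sum_Sc_Su_S$. Then $I_P[A;B]$ is the sum of $c_S$ over the sets $S\subset AB$ meeting both $A$ and $B$. For each such set,
$$c_S\le m[S\cap A;\,S\cap B]\le m[A;B].$$
This gives the upper bound.

We prove the lower bound by induction on $|AB|$. It is trivial if $A$ or $B$ is empty. Otherwise let $S',S''$ be a minimizing partition of $S=AB$. Write $A'=A\cap S'$ and $A''=A\cap S''$, and similarly for $B$. Expanding the terms gives
$$m[A;B]=c_S+m[A';B']+m[A'';B'']-m[A';A'']-m[B';B''].$$
By induction,
$$m[A;B]\le c_S+I_P[A';B']+I_P[A'';B''].$$
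The three terms on the right are sums over disjoint families of sets, all of which occur in the sum for $I_P[A;B]$. ∎

**Remark 1.** The vanishing of $I_P[A;B]$ exactly when $m[A;B]=0$ is contained in the completeness theorem for unconditional independence of Geiger, Paz and Pearl [4]. The use of parity measures also comes from there. Proposition 2 is a quantitative form of that theorem. For bounds on individual approximate implications between such statements see Kenig [7].

## 3. Two inequalities obtained by conditional products

In this section $C\subset N$ is fixed and
$$F[E]=I_P[EC]\qquad(E\subset N\setminus C). \tag{2}$$
Thus $F[A;B|E]=I_P[A;B|EC]$. By Lemma 1 we may assume in the proofs that the spaces are finite. We then use the usual notation for mutual information of random variables, and write a set of indices in place of the corresponding variables.

Both proofs adjoin conditionally independent copies of a variable. This method is due to Zhang and Yeung [16]; its iterations were developed in [3, 10, 12].

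**Lemma 4.** *Let $A,B,D$ be disjoint subsets of $N\setminus C$, let $s=|D|\ge1$, and let $T$ be a positive integer. Put*
$$\gamma=\frac1s\sum_{d\in D}\bigl(F[d;A]+F[d;B]-F[d;AB]\bigr),\qquad J=\frac1s\sum_{d\in D}F[d;AB],$$
$$R=F[D]-F[\emptyset]-\sum_{d\in D}\bigl(F[d]-F[\emptyset]\bigr).$$
*Then*
$$T\gamma\le F[A;B]+\frac{(T-1)(TJ+2R)}{2s}. \tag{3}$$
*In particular, if $R=0$ and $s=T^2$, then*
$$\gamma\le\frac{F[A;B]+J}{T}. \tag{4}$$

*Proof.* Let $X$ have distribution $P$. Let $\iota$ be uniform on $D$ and independent of $X$, and put $\xi=(\iota,X_\iota)$. Adjoin $\xi_1,\dots,\xi_T$ so that, given $X_{ABC}$, they are independent of each other and of $(X,\iota)$, and each has the conditional distribution of $\xi$. Put $Z_j=(\xi_1,\dots,\xi_j)$.

For any variable $Z$ define
$$\kappa(Z)=I(Z;A|C)+I(Z;B|C)-I(Z;AB|C)=I(A;B|C)-I(A;B|C,Z).$$
Then $\kappa(Z)\le F[A;B]$ and $\kappa(\xi)=\gamma$. Since $Z_j$ and $\xi$ are independent given $X_{ABC}$, the chain rule gives
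$$\kappa(Z_j,\xi)=\kappa(Z_j)+\kappa(\xi)+I(Z_j;\xi|AC)+I(Z_j;\xi|BC)-I(Z_j;\xi|C).$$
For $1\le j<T$ the left side equals $\kappa(Z_{j+1})$. Hence
$$\kappa(Z_{j+1})\ge\kappa(Z_j)+\gamma-I(Z_j;\xi|C). \tag{5}$$

In terms of Shannon entropy, $R=\sum_dH(d|C)-H(D|C)$. Therefore
$$s\,I(Z_j;\xi|C)=\sum_{d\in D}I(Z_j;d|C)\le R+I(Z_j;D|C)\le R+I(Z_j;AB|C)\le R+jJ .$$
The first inequality is subadditivity of entropy given $(X_C,Z_j)$. The other two follow from the conditional independences in the construction. Summing (5) over $j=1,\dots,T-1$ gives (3). ∎

**Lemma 5.** *Let $L\ge2$ and let $a,v_0,\dots,v_L$ be distinct elements of $N\setminus C$. Then*
$$F[v_0;av_1]\le F[v_0;v_L]+L\,F[v_0;v_1|a]+2F[v_0;a|v_1]+F[a;v_1|v_0]+\sum_{i=2}^LF[a;v_{i-1}|v_i]. \tag{6}$$

*Proof.* Put $V=\{a,v_0,\dots,v_L\}$. Adjoin a variable $Z$ which, given $X_{av_1C}$, is independent of $X$ and has the conditional distribution of $X_{v_0}$. The function $K(E)=I(Z;V|EC)$, $E\subset V$, is nonnegative and nonincreasing, and
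$$K(\emptyset)=F[v_0;av_1],\qquad K(a)=F[v_0;v_1|a],\qquad K(v_1)=F[v_0;a|v_1].$$
For distinct $x,y\in V\setminus E$,
$$F[x;y|E]-I(x;y|EC,Z)=K(E)-K(Ex)-K(Ey)+K(Exy).$$
Consequently $K(E)\le K(x)+K(y)+F[x;y|E]$. In particular,
$$K(\emptyset)\le K(v_0)+K(v_L)+F[v_0;v_L],$$
$$K(v_0)\le K(a)+K(v_1)+F[a;v_1|v_0],$$
$$K(v_i)\le K(a)+K(v_{i-1})+F[a;v_{i-1}|v_i]\qquad(2\le i\le L).$$
The sum of these inequalities is (6). ∎

**Remark 2.** For $L=2$, (6) is the Zhang–Yeung inequality, and (3) with $T=s=2$ is its symmetrization.

## 4. Necessity of an exponential factor

Let $m^{\otimes t}$ denote the product of $t$ copies of $m$ on disjoint copies of its ground set. For a weight function $\alpha$ on subsets write $\langle\alpha,F\rangle=\sum_A\alpha(A)F[A]$.

**Lemma 6.** *Let $m$ be convex on $N_0$, and let $\alpha,\beta$ be nonnegative weights on $\exp N_0$ with $\langle\alpha,m\rangle>0$. Suppose that*
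$$\langle\beta,F\rangle\le\langle\alpha,F\rangle$$
*for every function $F$ on $\exp N_0$ of the form (2) that vanishes wherever $m$ does.*

*Let $P$ $\lambda$-approximate $m^{\otimes t}$. If $\alpha$ is concentrated on $r$-element sets, then*
$$\lambda(rt)\ge\bigl(\langle\beta,m\rangle/\langle\alpha,m\rangle\bigr)^t .$$

*Proof.* Let $A_i$ run through the subsets of the $i$-th copy of $N_0$, and put
$$\Sigma_j=\sum_{A_1,\dots,A_t}\alpha(A_1)\cdots\alpha(A_j)\,\beta(A_{j+1})\cdots\beta(A_t)\,I_P[A_1\cdots A_t].$$
Fix the sets $A_i$ with $i\ne j$ and let $C$ be their union. If $m[A_j]=0$, then $m^{\otimes t}[A_jC]=0$, and so $I_P[A_jC]=0$. The hypothesis therefore applies to the $j$-th copy and gives $\Sigma_{j-1}\le\Sigma_j$. Thus
$$\langle\beta,m\rangle^t\le\Sigma_0\le\Sigma_t\le\lambda(rt)\,\langle\alpha,m\rangle^t .\qquad∎$$

Amplification of a gap by a product construction was used by Blasiak, Kleinberg and Lubetzky [1], whose lexicographic product gives polynomial gaps in network coding. In the product $\otimes$ the gaps multiply while the numbers of variables only add.

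**Example.** Let $2\le q\le r$ and let $N_0$ be the disjoint union of parts $Y_1,\dots,Y_r$, each of size $s$. A *partial transversal* meets each part at most once, and a *transversal* meets each part exactly once. Define
$$m[A]=0\ \text{ if $A$ meets fewer than $q$ parts},\qquad m[A]=(|A|-q+1)^+\ \text{ if $A$ is a partial transversal}.$$
These rules agree where both apply. Lemma 3a extends them to an integer-valued convex function $m_{r,q,s}$.

**Proposition 3.** *Suppose that every convex function, on every finite set, is $\lambda$-approximated by some probability measure. Then*
$$\lambda(rt)\ge(r/2)^t\qquad(r\ge2,\ t\ge1).$$
*In particular $\lambda(5t)\ge(5/2)^t$, and the factors $\rho_2,\rho_3,\rho_4$ in Proposition 1 are optimal.*

*Proof.* Take $m=m_{r,2,s}$ with $s=T^2$. Let $F$ be as in Lemma 6; it vanishes on all subsets of each part. Let $\{x_1,\dots,x_r\}$, $x_j\in Y_j$, be a uniformly random transversal, and put $e=\mathsf E\,F[x_1\cdots x_r]$.

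For $2\le i<j\le r$ apply (4) with $A=x_1\cdots x_{i-1}$, $B=x_i$ and $D=Y_j$, for which $R=0$. The expectations of $F[A;B]$ and $J$ are at most $e$. Hence
$$\mathsf E\,F[x_j;x_1\cdots x_i]\ge\mathsf E\,F[x_j;x_1\cdots x_{i-1}]+\mathsf E\,F[x_j;x_i]-2e/T .$$
Moreover, $F[x_1\cdots x_r]=\sum_{j\ge2}F[x_j;x_1\cdots x_{j-1}]$ and $F[x_j;x_i]=F[x_ix_j]$. Summing over $i$ and $j$ we obtain
$$\sum_{i<j}\mathsf E\,F[x_ix_j]\le(1+r^2/T)\,\mathsf E\,F[x_1\cdots x_r].$$
This is the hypothesis of Lemma 6, with
$$\langle\beta,m\rangle=\binom r2,\qquad\langle\alpha,m\rangle=(1+r^2/T)(r-1).$$
The function $m^{\otimes t}$ is convex by Lemma 2c. Apply Lemma 6 and let $T\to\infty$. Finally, $\rho_r=r/2$ for $r=2,3,4$. ∎

For linear measures Proposition 1 is exact in every order.

**Proposition 4.** *Suppose that every integer-valued convex function has a positive multiple that is $\lambda$-approximated by a linear measure. Then $\lambda(r)\ge\rho_r$ for every $r\ge2$.*

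*Proof.* Take $m=m_{r,q,s}$ and put $c=\binom rq$. By (1) there are a space $W$ and a number $\theta>0$ with the following properties:

- $W_A=0$ if $A$ meets fewer than $q$ parts;
- $\dim W_A\ge\theta$ for each $q$-element partial transversal $A$;
- $\dim W_A\le M:=\theta\lambda(r)(r-q+1)$ for each partial transversal $A$.

Fix a set $S$ of $q$ parts, and let $\mathcal T_S$ consist of the $s^q$ partial transversals meeting exactly these parts. We first show that the sum of the spaces $W_A$, $A\in\mathcal T_S$, is direct.

Suppose $\sum_Aw_A=0$ with $w_A\in W_A$. For an element $y$ of the first part in $S$, consider $\sum_{A\ni y}w_A$. Its $y$-component equals that of the whole sum, so it vanishes. This partial sum is therefore supported on the other $q-1$ parts, and hence is zero. Repeat the argument within each partial sum for the second part, then for the third, and so on. After $q$ steps we get $w_A=0$ for every $A$.

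Now let $X$ be a uniformly random transversal, and let $X_S$ be its intersection with the parts in $S$. Condition on $X\setminus X_S$. Let $U$ be the sum of all spaces $W_{X_{S'}}$ that can still occur, where $|S'|=q$ and $S'\ne S$. Each $S'$ contributes at most $s^{q-1}$ spaces, so $\dim U\le cs^{q-1}M$. By directness,
$$\sum_{A\in\mathcal T_S}\dim(W_A\cap U)\le\dim U .$$
It follows that
$$\mathsf E\,\dim\Bigl(W_{X_S}\cap\sum_{S'\ne S}W_{X_{S'}}\Bigr)\le\frac{cM}s .$$
All the spaces $W_{X_S}$ lie in $W_X$. Therefore
$$M\ge\mathsf E\,\dim\sum_SW_{X_S}\ge c\theta-\frac{c^2M}s ,$$
that is, $\lambda(r)(r-q+1)(1+c^2/s)\ge c$. Let $s\to\infty$ and maximize over $q$. ∎

## 5. Application to the problem of characterization of multiinformation functions

One may try to repair the converse by adding further valid inequalities to convexity. The following notion covers at once all inequalities in a given number of variables.

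**Definition 2.** A set function $m$ is *$k$-representable* if for any $A_1,\dots,A_k\subset N$ there is a binary function that agrees with $m$ on all unions of these sets, including the empty union.

Such a function satisfies every condition, linear or not, that is valid for multiinformation functions and involves only unions of $k$ sets. In particular, it satisfies every valid inequality in $k$ variables, with arbitrary groups of variables substituted. A 3-representable function is convex: consider the sets $A,B,C$ in $m[A;B|C]$.

**Proposition 5.** *For all $k,n\ge1$ there is a convex $k$-representable function $m$ on $n$ elements with the following property. If $\lambda$ is a constant and some measure $\lambda$-approximates $m$, then*
$$\lambda\ge\Bigl(1+\frac1{8k+2}\Bigr)^{\lfloor n/(2k+2)\rfloor}.$$

*Proof.* Put $L=2k$ and $N_0=\{a,v_0,\dots,v_L\}$. Consider the triangles $\tau_i=\{a,v_{i-1},v_i\}$, $1\le i\le L$. Let $\mathcal D$ consist of their subsets and of the pair $\{v_0,v_L\}$. Define
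$$m_0[A]=(|A|-1)^+\ \text{ for }A\subset\tau_i,\qquad m_0[v_0v_L]=0,$$
and extend $m_0$ to a convex function by Lemma 3a with $b=L+2$.

We show that $m_0$ is $k$-representable. For each $i$ consider the binary function
$$\psi_i[A]=\bigl(|A\cap\{a,v_0,\dots,v_{i-1}\}|-1\bigr)^++\bigl(|A\cap\{a,v_i,\dots,v_L\}|-1\bigr)^++u_{\{v_{i-1},v_i\}}[A].$$
It is bounded by $L+2$ and agrees with $m_0$ on $\mathcal D\setminus\{\tau_i\}$. Adding the function $\varphi$ of Lemma 3b, we get a binary function that agrees with $m_0$ on every set except $\tau_i$.

Now let $k$ sets be given. Those contained in a triangle cover at most $2k$ of the $2k+1$ elements $v_j$. A triangle containing an uncovered $v_j$ is not a union of the given sets. This proves that $m_0$ is $k$-representable.

If $F$ is of the form (2) and vanishes wherever $m_0$ does, then (6) becomes
$$(L+1)\bigl(F[av_0]+F[av_1]\bigr)+3F[v_0v_1]+\sum_{i=2}^L\bigl(F[av_i]+F[v_{i-1}v_i]\bigr)\le(L+2)F[\tau_1]+\sum_{i=2}^LF[\tau_i].$$
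At $m_0$ the left side equals $4L+3$ and the right side equals $4L+2$.

Put $t=\lfloor n/(L+2)\rfloor$; the case $t=0$ is trivial. By Lemma 2c, applied to the traces of the given sets on the copies of $N_0$, the function $m_0^{\otimes t}$ is convex and $k$-representable. Lemma 6 gives
$$\lambda\ge\Bigl(\frac{4L+3}{4L+2}\Bigr)^t .$$
To reach exactly $n$ elements, add elements on which the function does not depend. ∎

**Consequence 1.** *Let $\Delta(n)$ be the infimum of the constants $\lambda$ such that every convex function on $n$ elements is $\lambda$-approximated by some probability measure. Then*
$$(11/10)^{\lfloor n/4\rfloor}\le\Delta(n)\le\rho_n\qquad(n\ge2).$$
*Thus $\Delta(n)=2^{\Theta(n)}$. For each fixed $k$, the factor remains $2^{\Theta(n)}$ if only convex $k$-representable functions have to be approximated.*

*Proof.* Combine Propositions 1 and 5, taking $k=1$ for the displayed bound. ∎

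**Remark 3.** Proposition 2 has no analogue for conditional mutual informations. For $L=2$, every term on the right of (6) vanishes at $m_0$, whereas the left side equals 1. So no finite factor is possible there, already for four variables.

In Proposition 5 the base of the exponential tends to 1 as $k$ grows. For strong approximation, with the factor measured by the number of variables involved, we obtain a base that does not depend on $k$.

**Proposition 6.** *Let $k$ be arbitrary. Suppose that every convex $k$-representable function, on every finite set, is strongly $\lambda$-approximated by some probability measure. Then*
$$\lambda(3t+1)\ge3^t\qquad\text{for all }t\ge1 .$$

*Proof.* We may assume $k\ge3$. Let $Y$ be the disjoint union of three-element blocks $Y_1,\dots,Y_t$. Let $D$ be a further set with $|D|=T^2\ge k$, and put $N=YD$. For $B\subset Y$, let $f(B)=1$ if $B$ meets every block and $f(B)=0$ otherwise, and put
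$$p(B)=\sum_j(|B\cap Y_j|-1)^+ .$$
With $G=2^{|N|}+k$, define for $B\subset Y$ and $E\subset D$
$$m[BE]=k\,p(B)+\begin{cases}f(B)\,|E|&\text{if }|E|\le1,\\[2pt] f(B)\,G^{|BE|}&\text{if }|E|\ge2.\end{cases}$$

*a) The function $m$ is $k$-representable, and hence convex.* Consider the following standard secret sharing scheme [6]. Take independent uniform bits $z_1,\dots,z_t$. Give $z_j$ to each element of $Y_j$, and give their sum modulo 2 to one element $d\in D$. The multiinformation of $BE$ is then $p(B)+f(B)\,|E\cap\{d\}|$.

Let $k$ subsets of $N$ be given. Choose $D_0\subset D$ with $|D_0|=k$ so that it contains every $d$ for which one of these sets meets $D$ exactly in $\{d\}$. Joining one independent scheme for each $d\in D_0$ gives the binary function
$$k\,p(B)+f(B)\,|E\cap D_0| .$$
Add the function $\varphi$ of Lemma 3b, with
$$\mathcal D=\{BE:\ f(B)=0\text{ or }|E|\le1\},\qquad\psi[BE]=|E\cap D_0|,\qquad b=k .$$
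The sum is binary. It agrees with $m$ except possibly on sets meeting $D$ in a single element outside $D_0$. No union of the given sets is of this kind.

*b) The lower bound.* Let $P$ strongly $\lambda$-approximate $m$. Put
$$\Lambda=\max_{r\le3t+1}\lambda(r),\qquad g(B)=\frac1{|D|}\sum_{d\in D}I_P[d;B]\quad(B\subset Y).$$
Since $m[d;B]=f(B)$, we have $g(Y)\le\lambda(3t+1)$, and $g(B)\ge1$ for each of the $3^t$ transversals $B$ of the blocks. Summation along a chain gives $I_P[Y]\le\Lambda\,m[Y]=2kt\Lambda$.

Let $B_1,B_2\subset Y$ and $C=B_1\cap B_2$, and suppose $f(C)=0$. Then $m[d;CE]=0$ whenever $d\in D$ and $E\subset D\setminus\{d\}$. Hence also $I_P[d;CE]=0$. This shows that $R=0$ in Lemma 4, and that $I_P[d;A|C]=I_P[d;AC]$ for $A\subset Y\setminus C$. Applying (4) to $B_1\setminus C$ and $B_2\setminus C$, we get
$$g(B_1\cup B_2)\ge g(B_1)+g(B_2)-\eta,\qquad\eta=\frac{(2kt+1)\Lambda}T . \tag{7}$$

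If $B\subset Y$ is disjoint from $Y_j$, two applications of (7) with $C=B$ give
$$g(BY_j)\ge\sum_{y\in Y_j}g(By)-2\eta .$$
Splitting the blocks one after another, we arrive at
$$\lambda(3t+1)\ge g(Y)\ge3^t-(3^t-1)\eta .$$
The number $\Lambda$ does not depend on $T$, so $\eta\to0$ as $T\to\infty$. ∎

These results bear on the use of multiinformation in expert systems, which motivated [14]. Suppose experts prescribe intervals for some unconditional mutual informations. Whether a convex function fits the intervals is a linear programming question. If one does, Proposition 2 supplies a strictly positive discrete model once each upper endpoint involving $r$ variables is multiplied by $2^r$. By Proposition 6, no guarantee of this form can have a base smaller than $3^{1/3}$, even if all valid inequalities in a bounded number of variables are added to the test.

We have not determined the exact rate for arbitrary measures. It lies between $(5/2)^{1/5}$ and $2$ for approximation, and between $3^{1/3}$ and $2$ for strong approximation.

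**Problem.** Is $\rho_r$ the optimal factor for arbitrary probability measures for every $r$, as it is for linear ones? The first open case is $r=5$, where the optimal factor lies between $5/2$ and $10/3$.
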